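\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\rank}{\mathrm{Rank}}

\begin{document}

\title{Identifiability and Minimality of Dynamic Networks with Partial Excitation and Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
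\maketitle

\begin{abstract}
This paper studies linear dynamic networks in which all modules are unknown and every vertex is excited or measured. Such a network is not generically locally identifiable if it has more modules than independent transfer functions. We prove that the excess modules can always be deleted, provided that no unmeasured cycle feeds an unexcited cycle. The remaining network is generically locally identifiable and, at a fixed frequency, produces almost all the transfer matrices of the original one. Under this assumption, which holds for all acyclic networks, generic local identifiability is therefore equivalent to minimality of the number of modules. It is also equivalent to the detectability of each single module. Without any assumption on cycles, we prove that a network is generically locally identifiable if the deletion of any edge reduces the number of vertex-disjoint paths between some set of excited vertices and some set of measured vertices. With the assumption, this graph condition gives generic global identifiability.
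\end{abstract}

\section{Introduction}

Interconnected systems in engineering and biology are often described by dynamic networks, in which vertices carry signals and edges carry transfer functions called modules \cite{VdH2013}. An experiment can usually excite only some of the vertices and measure only some of them. Before estimating the modules, one has to know whether the transfer matrix from the excitations to the measurements determines them. This is the question of network identifiability \cite{GW2008,Weerts2018}.

If all vertices are excited, or all are measured, generic identifiability is characterised by vertex-disjoint paths \cite{HGB2019}. Much less is known when both excitation and measurement are partial. Every vertex must then be excited or measured \cite{BGH2019}. Exact conditions are available for trees \cite{BGH2019}, for single cycles \cite{Cheng2023,MGB2022}, and for separable networks whose unknown modules join two known subnetworks \cite{LH2023}. Sufficient conditions for acyclic networks are given in \cite{Cheng2022}. For general topologies there are algebraic tests \cite{LH2020,HGA2026} and path conditions for a decoupled relaxation \cite{LH2021}. Generic local identifiability is now known to be strictly weaker than generic global identifiability \cite{Hansson2026}.

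Our starting point is the approach of Cheng, Shi, Lestas and Van den Hof \cite{Cheng2023}. They compare the number of modules with the number of independent entries of the measured transfer matrix, and they find dependencies among these entries from vanishing minors. Their work raises the question of what the number of independent entries means for the network. In state-space theory the corresponding invariant is the McMillan degree, and any excess over it consists of states that can be removed. \emph{Does an excess of modules likewise consist of edges that can be removed?} Excess parameters can always be fixed at generic values. Removing an edge, however, fixes a parameter at zero, and this may destroy the paths through which other modules are seen.

We consider networks in which all modules are unknown and every vertex is excited or measured. Two main results are obtained.
\begin{enumerate}
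\item Suppose that no unmeasured cycle feeds an unexcited cycle. Then the answer is affirmative at a fixed frequency (Theorem~\ref{thm:minimal}). The number of independent transfer functions is the least number of modules with which any network can reproduce generic data, and a subnetwork attains it. It follows that the modules are generically locally identifiable \emph{if and only if the presence of each one can be detected}.
\item For arbitrary topologies, vanishing minors also give a sufficient condition (Theorem~\ref{thm:graph}). A network is generically locally identifiable if each edge is needed for some number of vertex-disjoint paths from excited to measured vertices. Under the assumption on cycles it is generically globally identifiable. This one condition is exact for full excitation, full measurement, trees and single cycles.
\end{enumerate}
We do not know whether the assumption on cycles can be dropped from the first result. It cannot be dropped from the global part of the second.

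Related ideas occur in other fields. Postnikov's theory of reduced graphs connects minimality and identifiability for planar networks \cite{Postnikov2006}. The elementary transformations in Lemma~\ref{lem:outer} correspond to the bridges of \cite{ABCGPT2012}, which were studied for nonplanar graphs in \cite{BFGW2016}. Van Ommen and Mooij \cite[Thm.~2]{vOM2017} give an edge-deletion result for covariance models of structural equations. Their deletions may also remove error covariances, whereas only modules may be removed here. Lov\'asz's theorem on subgraphs that preserve all connectivities from one root \cite{Lovasz1973} is a one-sided predecessor of Corollary~\ref{coro:flame}.

Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:existing} recalls the known conditions that we use. The results are proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} The submatrix of $A$ with row set $\mathcal{U}$ and column set $\mathcal{W}$ is $A_{\mathcal{U},\mathcal{W}}$, and $\mathbf{e}_k$ is a unit vector. We write $\cF-e$ and $\cF+e$ for $\cF\setminus\{e\}$ and $\cF\cup\{e\}$. The degree of a field extension is $[\mathbb{L}:\bK]$. A property holds for \emph{almost all} $x$ if it holds outside the zero set of a nonzero polynomial. Closures are taken in the Zariski topology.

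\section{Preliminaries and Problem Setting}
\label{sec:pre}

\subsection{Graph Theory}

Let $\mathcal{G}=(\cV,\cE)$ be a finite directed graph without self-loops or parallel edges. An edge $(i,j)$ has \emph{tail} $i$ and \emph{head} $j$, and $\mathcal{N}_i^+$ is the set of out-neighbours of $i$. A \emph{source} has no incoming edges, and a \emph{sink} has no outgoing edges. Paths and cycles are directed and do not repeat vertices, while walks may repeat them. For $\cF\subseteq\cE$, the largest number of vertex-disjoint paths from $\cA$ to $\cB$ in $(\cV,\cF)$ is denoted by $b_{\cA\to\cB}(\cF)$.

\subsection{Dynamic Network Model}

Let $\cR,\cC\subseteq\cV$ be the nonempty sets of excited and measured vertices, with $K=|\cR|$ and $N=|\cC|$. The network equations are
\begin{equation}\label{eq:net}
w=G(q)w+Rr,\qquad y=Cw,
\end{equation}
where $R$ and $C$ select the vertices in $\cR$ and $\cC$. Each edge $(i,j)$ carries an unknown rational module $G_{ji}(q)$, and all other entries of $G$ are zero. Noise is omitted, because the only information used is the transfer matrix $T_{\cC,\cR}$, where $T=(I-G)^{-1}$.

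As in \cite{LH2020,Hansson2026}, we work with the values of the modules at one frequency. Thus $e=(i,j)$ carries an independent complex variable $x_e=G_{ji}$. For $\cF\subseteq\cE$, let $G_\cF(x)$ contain the variables of the edges in $\cF$ only, and put
\begin{equation}
H_\cF(x):=C(I-G_\cF(x))^{-1}R.
\end{equation}
This matrix is considered only at points where $I-G_\cF(x)$ is invertible. We identify a subnetwork with its edge set $\cF$.

\begin{defn}[Transfer variety]
The transfer variety $\sT(\cF)\subseteq\bC^{N\times K}$ is the closure of the image of $H_\cF$. Its dimension is denoted by $\delta(\cF)$. A \emph{dependency} of $\cF$ is a polynomial that vanishes on $\sT(\cF)$. Two edge sets are \emph{equivalent} if they have the same transfer variety.
\end{defn}

Let $\bK_\cF$ be the field generated over $\bC$ by the entries of $H_\cF$, and let
\[
\nu(\cF):=[\bC(x_e:e\in\cF):\bK_\cF],
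\]
which may be infinite. The following facts about rational maps are standard \cite{Harris1992}.
\begin{itemize}
\item The variety $\sT(\cF)$ is irreducible, and the image of $H_\cF$ contains a dense open subset of it.
\item The largest number of algebraically independent entries of $H_\cF$ is $\delta(\cF)$, and $\delta(\cF)\le|\cF|$.
\item If $\cF'\subseteq\cF$, then $\sT(\cF')\subseteq\sT(\cF)$. Equality holds exactly when $\delta(\cF')=\delta(\cF)$.
\item For almost all $x$, the equation $H_\cF(\tilde x)=H_\cF(x)$ has $\nu(\cF)$ solutions $\tilde x$. This number is finite exactly when $\delta(\cF)=|\cF|$.
\end{itemize}

\begin{defn}[Identifiability]
The network $\cF$ is \emph{generically locally identifiable} if $\nu(\cF)<\infty$, and \emph{generically globally identifiable} if $\nu(\cF)=1$.
\end{defn}

\begin{defn}[Detectability and minimality]
An edge $e\in\cE$ is \emph{detectable} if $\sT(\cE-e)\neq\sT(\cE)$. The network $\cE$ is \emph{minimal} if $\sT(\cE)$ is not contained in the transfer variety of any network with $K$ excitations, $N$ measurements and fewer than $|\cE|$ modules. The competing network may have any topology, and it may have vertices that are neither excited nor measured.
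\end{defn}

\begin{rem}
These notions apply to dynamic models as follows. If $\nu(\cE)<\infty$, there is a nonzero polynomial $p$ such that every model with $p(G(q))\not\equiv0$ has the same transfer matrix as at most $\nu(\cE)$ models on $\cE$, of arbitrary orders. This is seen by evaluating at a generic complex $q$. If $\nu(\cE)=\infty$, the constant rank theorem places almost every real static model in a continuum of indistinguishable ones. If $e$ is detectable, there is a polynomial identity in the entries of $T_{\cC,\cR}(q)$ that holds for all models without $e$ and fails for generic models with $e$.
\end{rem}

\section{Existing Conditions}
\label{sec:existing}

The signal at a vertex that is neither excited nor measured can be rescaled without changing the data. Apart from isolated vertices, the following assumption is therefore necessary for identifiability \cite{BGH2019}.

\begin{assu}\label{as:cover}
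$\cV=\cR\cup\cC$.
\end{assu}

Dependencies can be found from the graph by means of the next lemma.

\begin{lem}[\cite{vdW1991,HGB2019}]\label{lem:rank}
For $\cA\subseteq\cR$ and $\cB\subseteq\cC$, we have $\rank\,[H_\cF(x)]_{\cB,\cA}=b_{\cA\to\cB}(\cF)$ for almost all $x$.
\end{lem}

The method of \cite{Cheng2023} uses the resulting vanishing minors to show that $\delta(\cE)<|\cE|$.

\begin{exam}\label{ex:ladder}
The ladder network in \cite{Cheng2023} has $\cR=\{1,2,3,4\}$ and $\cC=\{5,6,7,8\}$. It consists of the paths $1\to2\to3\to4$ and $5\to6\to7\to8$ and the edges $(i,i+4)$, $i=1,\dots,4$. There are ten modules and ten nonzero transfer functions. The minor with rows $\{6,7,8\}$ and columns $\{1,2,3\}$ vanishes, so $\delta(\cE)\le9$. This argument does not tell whether nine modules suffice to produce the same data.
\end{exam}

An excess of modules cannot always be removed.

\begin{exam}\label{ex:series}
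For the path $1\to2\to3$ with $\cR=\{1\}$ and $\cC=\{3\}$, only the product $G_{32}G_{21}$ is known. Hence $\delta(\cE)=1<|\cE|$, although both edges are detectable. This network violates Assumption~\ref{as:cover}.
\end{exam}

\section{Main Results}
\label{sec:main}

We first describe a class of edges that act on the data in a known way. They are then used to prove the minimality theorem and the graph-based condition.

\subsection{Outer Edges}

For an $N\times K$ matrix $H$, let
\[
\Lambda(H):=\{(r,Hr): r\in\bC^K\}\subseteq\bC^{K+N}.
\]
The map $\Lambda$ identifies $\bC^{N\times K}$ with an open subset of the Grassmannian of $K$-dimensional subspaces. Let $\bar\sT(\cF)$ be the closure of $\Lambda(\sT(\cF))$ in the Grassmannian. It has dimension $\delta(\cF)$, and it determines $\sT(\cF)$.

The \emph{split graph} is obtained by replacing every $d\in\cR\cap\cC$ with two vertices. One is an excited, unmeasured source that takes the outgoing edges of $d$. The other is a measured, unexcited sink that takes the incoming edges. The edges keep their names and variables.

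\begin{lem}\label{lem:split}
Passing to the split graph does not change $\bK_\cF$, $\delta(\cF)$, $\nu(\cF)$, or the equivalence of edge sets.
\end{lem}
\begin{proof}
Let $w$ solve \eqref{eq:net} on $\cF$ with input $r$. Assign $w_d$ to the source copy of $d$ and $w_d-r_d$ to the sink copy, and keep the other signals. This solves the equations of the split network. The input and output are transformed by
\[
(r_d,y_d)\mapsto(y_d,\;y_d-r_d),\qquad d\in\cR\cap\cC,
\]
with all other coordinates unchanged. This linear map is invertible and does not depend on $\cF$ or $x$. Since both subspaces have dimension $K$, it takes $\Lambda(H_\cF(x))$ onto the corresponding subspace of the split network whenever both are defined. Hence each transfer matrix is a rational function of the other, and the varieties $\bar\sT(\cF)$ of the two graphs are related by one fixed isomorphism.
\end{proof}

Under Assumption~\ref{as:cover}, the sets $\cR$ and $\cC$ partition the vertices of the split graph. \emph{Definitions~\ref{def:outer} and~\ref{def:critical} and Lemmas~\ref{lem:outer}--\ref{lem:matching} refer to this graph and presuppose Assumption~\ref{as:cover}.} The coordinates of $z=(r,y)$ are then indexed by $\cV$, with $z_v=r_v$ for $v\in\cR$ and $z_v=w_v$ for $v\in\cC$. There are four types of edges:
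\begin{itemize}
\item \emph{input edges}, from $\cR$ to $\cR$;
\item \emph{forward edges}, from $\cR$ to $\cC$;
\item \emph{output edges}, from $\cC$ to $\cC$;
\item \emph{return edges}, from $\cC$ to $\cR$.
\end{itemize}
The same block structure is used in \cite{Hansson2026}.

\begin{defn}[Outer edge]\label{def:outer}
An edge $e=(i,j)\in\cF$ is outer in $\cF$ if
\begin{enumerate}
\item $i$ is measured or is a source of $(\cV,\cF)$, and
\item $j$ is excited or is a sink of $(\cV,\cF)$.
\end{enumerate}
\end{defn}

Return edges are always outer. An outer edge of $\cF$ is also outer in every subset of $\cF$ that contains it.

For $e=(i,j)$, let $U_e(t)$ be the linear map that replaces $z_j$ by $z_j+tz_i$ if $j\in\cC$, and by $z_j-tz_i$ if $j\in\cR$. Its inverse is $U_e(-t)$.

\begin{lem}\label{lem:outer}
Let $e$ be outer in $\cF$, and let $\cF'=\cF-e$. Whenever both sides are defined,
\begin{equation}\label{eq:bridge}
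\Lambda(H_\cF(x))=U_e(x_e)\,\Lambda(H_{\cF'}(x)).
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item $\delta(\cF)-\delta(\cF')\in\{0,1\}$.
\item If $\cF''\subseteq\cF'$ is equivalent to $\cF'$, then $\cF''+e$ is equivalent to $\cF$.
\item $\nu(\cF)=[\bK_\cF(x_e):\bK_\cF]\;\nu(\cF')$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $w$ solve the equations of $\cF$, with input and output $z$. As $i$ is measured or is an excited source, we have $w_i=z_i$. If $j\in\cR$, the same $w$ solves the equations of $\cF'$ with $r_j$ replaced by $r_j+x_ez_i$. If $j\in\cC$, then $j$ is a sink. Subtracting $x_ez_i$ from $w_j$ then gives a solution for $\cF'$ with the same input. In both cases $U_e(-x_e)z\in\Lambda(H_{\cF'}(x))$, and \eqref{eq:bridge} follows by comparing dimensions.

The matrix $H_{\cF'}$ does not involve $x_e$. By \eqref{eq:bridge}, $\bar\sT(\cF)$ is therefore the closure of the image of the map
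\[
(t,\Lambda)\mapsto U_e(t)\Lambda,\qquad (t,\Lambda)\in\bC\times\bar\sT(\cF').
\]
This proves 1). It also shows that $\bar\sT(\cF)$ depends on $\cF'$ only through $\bar\sT(\cF')$. Since $e$ is outer in $\cF''+e$, we obtain 2).

Equation \eqref{eq:bridge} and its inverse give $\bK_\cF(x_e)=\bK_{\cF'}(x_e)$. The variable $x_e$ is independent of the variables of $\cF'$. Hence $\bC(x_f:f\in\cF)$ has degree $\nu(\cF')$ over $\bK_{\cF'}(x_e)$, and 3) follows from the multiplicativity of degrees.
\end{proof}

\subsection{Identifiability and Minimality}

A cycle is \emph{unmeasured} if none of its vertices is measured, and \emph{unexcited} if none of them is excited. The precise condition on cycles is slightly weaker than the one stated in the introduction.

\begin{assu}\label{as:loop}
Every path from an unmeasured cycle to an unexcited cycle, if there is one, contains a vertex of $\cR\cap\cC$ or an edge from a measured vertex to an excited vertex.
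\end{assu}

Assumption~\ref{as:loop} holds if every cycle has a measured vertex, and also if every cycle has an excited vertex. It thus covers acyclic networks, circular networks, full excitation and full measurement. It is preserved when edges are deleted. It is also preserved by splitting, since a source or a sink lies neither on a cycle nor on a path between cycles.

The next lemma treats the networks to which Lemma~\ref{lem:outer} does not apply.

\begin{lem}\label{lem:core}
Let Assumption~\ref{as:loop} hold, and suppose that $\cF$ has no outer edge. Then either $\nu(\cF)=1$ and the modules are determined by a linear system, or $\cF-e$ is equivalent to $\cF$ for some $e\in\cF$.
\end{lem}
\begin{proof}
Write $G=G_\cF$ and $H=H_\cF(x)$. There are no return edges, so
\begin{equation}\label{eq:block}
H=(I-G_{\cC,\cC}(x))^{-1}G_{\cC,\cR}(x)(I-G_{\cR,\cR}(x))^{-1}.
\end{equation}
An input edge is not outer, so its tail has an incoming edge, which is again an input edge. Following such edges backwards, we see that the head of every input edge is reachable from an unmeasured cycle. In the same way, an unexcited cycle is reachable from the tail of every output edge. By Assumption~\ref{as:loop}, no path in $\cF$ leads from the head $i$ of an input edge to the tail $j$ of an output edge. Thus $H_{ji}=0$ for all such $i$ and $j$, and
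\[
G_{\cC,\cC}(\tilde x)\,H\,G_{\cR,\cR}(\tilde x)=0\quad\text{for all }\tilde x\in\bC^\cF.
\]
Suppose that $I-G(\tilde x)$ is invertible. By \eqref{eq:block}, the equation $H_\cF(\tilde x)=H$ is then equivalent to $\mathcal{L}_x(\tilde x)=H$, where
\begin{equation}\label{eq:linear}
\mathcal{L}_x(\tilde x):=G_{\cC,\cR}(\tilde x)+G_{\cC,\cC}(\tilde x)H+HG_{\cR,\cR}(\tilde x)
\end{equation}
is linear in $\tilde x$. If $\mathcal{L}_x$ is injective for one $x$, it is injective for almost all $x$, and $\nu(\cF)=1$.

Otherwise, take any $x$ in the real simplex
\[
\Delta=\Big\{x\in\mathbb{R}^\cF: x_e>0\text{ for all }e,\ \sum_e x_e<1\Big\}.
\]
The map $\mathcal{L}_x$ is real and has a real kernel vector $h\ne0$. Changing its sign if necessary, we may assume that $\sum_e h_e\le0$. Then $h$ has a negative entry. Let $s$ be the largest number for which $\tilde x=x+sh$ is nonnegative. Some entry of $\tilde x$ is zero, and $\sum_e\tilde x_e<1$. The last inequality makes $I-G(\tilde x)$ invertible, so $H_\cF(\tilde x)=H_\cF(x)$. We have shown that
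\[
H_\cF(\Delta)\subseteq\bigcup_{e\in\cF}\sT(\cF-e).
\]
The set $\Delta$ is Zariski dense in $\bC^\cF$, so this union contains $\sT(\cF)$. By irreducibility, one of its members equals $\sT(\cF)$.
\end{proof}

\begin{thm}\label{thm:minimal}
Let Assumptions~\ref{as:cover} and~\ref{as:loop} hold. Then $\cE$ has an equivalent subset $\cF$ with $|\cF|=\delta(\cE)$, and this subnetwork is generically locally identifiable. Furthermore, the following statements are equivalent.
\begin{enumerate}
\item The network $\cE$ is generically locally identifiable.
\item The network $\cE$ is minimal.
\item Every edge of $\cE$ is detectable.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:split}, it suffices to construct $\cF$ in the split graph. We use induction on $|\cE|$, the empty set being trivial.

Suppose that $\cE$ has an outer edge $e$. By induction, $\cE-e$ has an equivalent subset $\cF''$ with $\delta(\cE-e)$ elements. If $\delta(\cE)=\delta(\cE-e)$, then $\cE-e$ is equivalent to $\cE$, and we take $\cF=\cF''$. Otherwise, Lemma~\ref{lem:outer} gives $\delta(\cE)=\delta(\cE-e)+1$ and shows that $\cF=\cF''+e$ is equivalent to $\cE$.

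Suppose that $\cE$ has no outer edge. By Lemma~\ref{lem:core}, either $\nu(\cE)=1$ or some $\cE-e$ is equivalent to $\cE$. In the first case we take $\cF=\cE$. In the second we apply the induction hypothesis to $\cE-e$.

The set $\cF$ satisfies $\delta(\cF)=\delta(\cE)=|\cF|$, so it is generically locally identifiable.

If 1) holds, then $\sT(\cE)$ has dimension $|\cE|$. A network with fewer modules has a transfer variety of smaller dimension, which proves 2). Statement 2) implies 3), because each $\cE-e$ is a network with fewer modules. Finally, if 1) fails, there is an edge $e\in\cE\setminus\cF$. Then $\sT(\cE)=\sT(\cF)\subseteq\sT(\cE-e)$, so 3) fails.
\end{proof}

The number of independent transfer functions thus plays the role of a McMillan degree for the number of modules.

\begin{coro}\label{coro:degree}
Let Assumptions~\ref{as:cover} and~\ref{as:loop} hold. For almost all $x$, the least number of modules in a network with complex gains and transfer matrix $H_\cE(x)$ is $\delta(\cE)$. The minimum is taken over all topologies, and it is attained by a fixed subnetwork of $\cE$.
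\end{coro}
\begin{proof}
For the set $\cF$ of Theorem~\ref{thm:minimal}, the image of $H_\cF$ contains a dense open subset of $\sT(\cE)$. Up to isolated vertices and relabelling, only finitely many networks with $K$ excitations and $N$ measurements have fewer than $\delta(\cE)$ modules. Each of their transfer varieties meets $\sT(\cE)$ in a proper closed subset.
\end{proof}

A minimal subnetwork can be found greedily. One deletes undetectable edges one at a time, in any order, until all the remaining edges are detectable. Detectability is decided by comparing two values of $\delta$, each of which is the generic rank of a Jacobian as in \cite{LH2020}. Theorem~\ref{thm:minimal} guarantees that the procedure stops at exactly $\delta(\cE)$ edges.

\begin{rem}
Equivalence is a statement about one frequency. If the subnetwork $\cF$ is generically globally identifiable, the inverse of $H_\cF$ is a real rational map. A generic dynamic model on $\cE$ is then reproduced at all frequencies by rational modules on $\cF$. We do not claim that these modules are proper or stable.
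\end{rem}

\begin{exam}
The equivalence of 1) and 3) does not hold edge by edge. Consider the cycle $1\to2\to\dots\to6\to1$ with $\cR=\{1,2,3\}$ and $\cC=\{4,5,6\}$, and let $\phi$ be the product of its modules. The data depend on $G_{43}$ and $G_{16}$ only through $G_{43}/(1-\phi)$. The edge $(3,4)$ is detectable, but its module is not identifiable. The edge that can be deleted is $(6,1)$.
\end{exam}

The two lemmas also show that outer modules can be identified one at a time without loss.

\begin{coro}\label{coro:sequential}
Let Assumption~\ref{as:cover} hold, and delete outer edges from the split graph successively until none is left. If $\cE$ is generically locally (globally) identifiable, so is every edge set in this sequence. If Assumption~\ref{as:loop} also holds, the modules of such a network are found from one polynomial equation in one unknown per deleted edge, followed by one linear system. The product of the degrees of these equations is $\nu(\cE)$.
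\end{coro}
\begin{proof}
The first claim follows from statement 3) of Lemma~\ref{lem:outer}. When $e$ is deleted from $\cF$, the value $x_e$ is a root of its minimal polynomial over $\bK_\cF$, and \eqref{eq:bridge} then gives $H_{\cF-e}$. The last edge set is generically locally identifiable, so it is not equivalent to a proper subset. The first alternative of Lemma~\ref{lem:core} therefore applies to it. The product formula again follows from Lemma~\ref{lem:outer}.
\end{proof}

In particular, adding return edges never makes an unidentifiable network identifiable. Any necessary condition for identifiability may also be imposed on every edge set in the sequence.

\subsection{A Graph-Based Condition}

An edge is detectable when its deletion creates a dependency. We now consider dependencies that are minors, since these can be read from the graph.

\begin{defn}[Critical edge]\label{def:critical}
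An edge $e\in\cF$ is critical in $\cF$ if
\[
b_{\cA\to\cB}(\cF-e)<b_{\cA\to\cB}(\cF)
\]
for some $\cA\subseteq\cR$ and $\cB\subseteq\cC$.
\end{defn}

By Lemma~\ref{lem:rank}, $e$ is critical exactly when some minor vanishes identically for $H_{\cF-e}$ but not for $H_\cF$. The next two lemmas do not use Assumption~\ref{as:loop}.

\begin{lem}\label{lem:critical}
Let $e=(i,j)$ be outer in $\cF$.
\begin{enumerate}
\item If $e$ is critical in $\cF$, then $x_e$ is, up to sign, a ratio of two minors of $H_\cF$, where the empty minor equals $1$. Consequently, $\nu(\cF)=\nu(\cF-e)$.
\item Every other edge that is critical in $\cF$ is critical in $\cF-e$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $Z$ be the $|\cV|\times K$ matrix with $Z_{\cR,\cR}=I$ and $Z_{\cC,\cR}=H_{\cF-e}$. For a set $\cS$ of $K$ vertices, let $p'_\cS$ and $p_\cS$ be the minors of $Z$ and $U_e(x_e)Z$ with rows $\cS$. Up to sign, the $p'_\cS$ are all the minors of $H_{\cF-e}$. By \eqref{eq:bridge}, the $p_\cS$ are the minors of $H_\cF$, up to sign and a common nonzero factor. We have
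\begin{equation}\label{eq:plucker}
p_\cS=\begin{cases}
p'_\cS\pm x_e\,p'_{\cS-j+i}, & j\in\cS,\ i\notin\cS,\\
p'_\cS, & \text{otherwise}.
\end{cases}
\end{equation}
If $e$ is critical, then $p'_\cS\equiv0$ and $p_\cS\not\equiv0$ for some $\cS$. The first case of \eqref{eq:plucker} applies to $\cS$ and the second to $\cS-j+i$. Hence $x_e=\pm p_\cS/p_{\cS-j+i}\in\bK_\cF$, and Lemma~\ref{lem:outer} gives $\nu(\cF)=\nu(\cF-e)$.

The $p'_\cS$ do not involve $x_e$. By \eqref{eq:plucker}, the set of identically vanishing minors of $H_\cF$ is therefore determined by $e$ and by the corresponding set for $H_{\cF-e}$. The same holds with $\cF-f$ in place of $\cF$, for any $f\neq e$. If $f$ is not critical in $\cF-e$, then $\cF-e-f$ and $\cF-e$ have the same vanishing minors. So do $\cF-f$ and $\cF$, and $f$ is not critical in $\cF$.
\end{proof}

Cycles within $\cR$ or within $\cC$ contain no outer edges, and they need a different argument.

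\begin{lem}\label{lem:matching}
If $\cF$ has no return edges and every edge of $\cF$ is critical in $\cF$, then $\delta(\cF)=|\cF|$.
\end{lem}
\begin{proof}
We find $|\cF|$ algebraically independent minors by examining their lowest-order terms.

\textit{Step 1: Minors and matchings.}
Number the edges so that the forward edges come first, the input edges next, and the output edges last. Give the $k$-th edge the weight $2^k$. Different edge sets then have different total weights, and each edge outweighs all the earlier edges together.

Form a bipartite graph with two nodes $v^+$ and $v^-$ for each $v\in\cV$. It has a link $i^+j^-$ for each $(i,j)\in\cF$, with the weight of that edge. It also has a \emph{trivial} link $v^+v^-$ of weight zero for each $v$. For a matching $\cP$, let $E(\cP)\subseteq\cF$ be the set of its nontrivial links. Call $\cP$ \emph{admissible} if its uncovered nodes are
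\begin{equation}\label{eq:uncovered}
\{a^-:a\in\cA\}\cup\{b^+:b\in\cB\}
\end{equation}
for some $\cA\subseteq\cR$ and $\cB\subseteq\cC$. Call it \emph{optimal} if it is admissible and has the least weight among the matchings with the same uncovered nodes.

For $|\cA|=|\cB|$, Jacobi's identity for the minors of an inverse gives
\begin{equation}\label{eq:jacobi}
\det[H_\cF]_{\cB,\cA}=\pm\frac{\det\,[I-G_\cF]_{\cV\setminus\cA,\;\cV\setminus\cB}}{\det(I-G_\cF)}.
\end{equation}
The numerator is a sum of terms $\pm\prod_{e\in E(\cP)}x_e$, one for each matching with uncovered nodes \eqref{eq:uncovered}. These monomials are distinct. If $e$ is critical, some nonzero numerator vanishes at $x_e=0$, so all its monomials contain $x_e$. Thus every edge of $\cF$ belongs to an optimal matching.

\textit{Step 2: Shortening an optimal matching.}
We claim that for every optimal $\cP$ with $E(\cP)\neq\emptyset$ there are an edge $e\in E(\cP)$ and an optimal $\cP'$ with $E(\cP')=E(\cP)-e$.

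Define a directed graph $D(\cP)$ on the nodes. A link outside $\cP$ points from its $+$ node to its $-$ node, and its length is its weight. A link in $\cP$ is \emph{reversed}: it points the other way, and its length is minus its weight. Two matchings that cover the same nodes differ by disjoint alternating cycles. Hence an admissible $\cP$ is optimal if and only if $D(\cP)$ has no cycle of negative length. An uncovered node lies on no cycle of $D(\cP)$.

\textit{Case 1: $\cP$ contains an output edge.}
Let $\mathcal{J}$ be the set of heads of the output edges in $\cP$. For $j\in\mathcal{J}$, let $\pi(j)$ be the least length of a walk in $D(\cP)$ that starts at $j^-$. It is finite, as there are no negative cycles. Choose $j\in\mathcal{J}$ with the smallest $\pi(j)$. Then
\begin{equation}\label{eq:case1}
\text{no walk from $k^-$ to $j^-$, $k\in\mathcal{J}$, has negative length.}
\end{equation}
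Let $e=(j',j)$ be the edge of $\cP$ with head $j$. The node $j^+$ is uncovered. Indeed, it could only be covered by an output edge $(j,k)$, and then $k^-\to j^+\to j^-$ would contradict \eqref{eq:case1}. Replace the link of $e$ by the trivial link $j^+j^-$. The resulting matching $\cP'$ leaves $(j')^+$ uncovered, and it is admissible because $j'\in\cC$.

Suppose that $D(\cP')$ has a negative cycle. The cycle avoids $(j')^+$ and is not contained in $D(\cP)$, so it uses $j^-\to j^+$. The rest of it is a negative path $Q$ from $j^+$ to $j^-$ in $D(\cP)$. The first link of $Q$ is an output edge, traversed with positive length. This edge outweighs all input and forward edges together, so $Q$ contains a reversed output edge. Let the first such link start at $k^-$, where $k\in\mathcal{J}$. The part of $Q$ before $k^-$ has positive length, by the same comparison of weights. The part from $k^-$ to $j^-$ is therefore negative, which contradicts \eqref{eq:case1}.

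\textit{Case 2: $\cP$ contains an input edge but no output edge.}
Let $\mathcal{I}$ be the set of tails of the input edges in $\cP$. Choose $i\in\mathcal{I}$ to minimise the least length of a walk that ends at $i^+$. Then
\begin{equation}\label{eq:case2}
\text{no walk from $i^+$ to $k^+$, $k\in\mathcal{I}$, has negative length.}
\end{equation}
Let $e=(i,i')$ be the edge of $\cP$ with tail $i$. The node $i^-$ is uncovered. Indeed, it could only be covered by an input edge $(k,i)$, and then $i^+\to i^-\to k^+$ would contradict \eqref{eq:case2}. Replacing the link of $e$ by $i^+i^-$ gives an admissible matching $\cP'$, which leaves $(i')^-$ uncovered.

A negative cycle of $D(\cP')$ would have to use $i^-\to i^+$. It would thus give a negative path $Q$ from $i^+$ to $i^-$ in $D(\cP)$, whose last link is an input edge traversed with positive length. This edge outweighs all forward edges together, and there are no reversed output edges. Hence $Q$ contains a reversed input edge. Let the last such link end at $k^+$, where $k\in\mathcal{I}$. The part of $Q$ after $k^+$ is positive, so the part from $i^+$ to $k^+$ is negative. This contradicts \eqref{eq:case2}.

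\textit{Case 3: $E(\cP)$ contains only forward edges.}
Take any $e=(i,j)\in E(\cP)$. The nodes $i^-$ and $j^+$ are uncovered. Replace the link of $e$ by $i^+i^-$ and $j^+j^-$ to obtain an admissible $\cP'$. A lighter matching with the same uncovered nodes as $\cP'$ can contain no input or output edge. It must therefore cover $i^-$ and $j^+$ by the two trivial links. Exchanging these for $i^+j^-$ would give a matching lighter than $\cP$ with the same uncovered nodes as $\cP$. Hence $\cP'$ is optimal, and the claim is proved.

\textit{Step 3: Independence.}
Let $W\subseteq\mathbb{Q}^\cF$ be the span of the incidence vectors of the sets $E(\cP)$, with $\cP$ optimal. By Step 2 and induction on $|E(\cP)|$, the space $W$ contains the unit vector of every edge in an optimal matching. By Step 1, $W=\mathbb{Q}^\cF$. Choose $|\cF|$ optimal matchings with linearly independent incidence vectors, and consider the corresponding minors \eqref{eq:jacobi}.

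Order the monomials in $x$ by total weight, breaking ties lexicographically. The least monomial of a product of power series is the product of their least monomials. The denominator in \eqref{eq:jacobi} has constant term $1$. The minor associated with an optimal $\cP$ is thus a power series with least monomial $\prod_{e\in E(\cP)}x_e$. Different power products of the chosen minors have different least monomials, so they are linearly independent. The chosen minors are therefore algebraically independent, and $\delta(\cF)=|\cF|$.
\end{proof}

The two lemmas lead to an edge-removal procedure on the network graph.

\begin{algorithm}
\caption{Removal of Critical Outer Edges}
\label{alg:peel}
\begin{algorithmic}[1]
\STATE \textbf{initialise} $\hat\cE=\cE$ in the split graph.
\WHILE{some edge $e$ is both outer and critical in $\hat\cE$}
\STATE $\hat\cE\leftarrow\hat\cE-e$.
\ENDWHILE
\RETURN $\hat\cE$.
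\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:critical}, an edge that may be removed at one step may still be removed at all later steps. The order of removal is therefore immaterial.

\begin{thm}\label{thm:graph}
Let Assumption~\ref{as:cover} hold, and let $\hat\cE$ be returned by Algorithm~\ref{alg:peel}. Then $\nu(\cE)=\nu(\hat\cE)$. Suppose that every edge of $\hat\cE$ is critical in $\hat\cE$, which is the case if every edge of $\cE$ is critical in $\cE$. Then the following statements hold.
\begin{enumerate}
\item The network is generically locally identifiable.
\item If $\hat\cE=\emptyset$ or Assumption~\ref{as:loop} holds, the network is generically globally identifiable.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:critical}, each removal preserves $\nu$ and the criticality of the remaining edges. Suppose that all edges of $\hat\cE$ are critical. Since the algorithm has stopped, $\hat\cE$ has no outer edges, and in particular no return edges. Lemma~\ref{lem:matching} gives $\delta(\hat\cE)=|\hat\cE|$, which proves 1).

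If $\hat\cE=\emptyset$, then $\nu(\hat\cE)=1$. Under Assumption~\ref{as:loop}, Lemma~\ref{lem:core} applies to $\hat\cE$. Its second alternative is excluded by $\delta(\hat\cE)=|\hat\cE|$, so again $\nu(\hat\cE)=1$.
\end{proof}

The criticality of an edge is certified by a pair $(\cA,\cB)$ and two maximum flow computations. We do not claim that such a pair can always be found in polynomial time.

\begin{exam}
Delete $(7,8)$ from the ladder in Example~\ref{ex:ladder}. The only path from $1$ to $8$ is now $1\to2\to3\to4\to8$, so its four edges are critical. Each of $(1,5)$, $(2,6)$ and $(3,7)$ is the only path between its end vertices. The edge $(5,6)$ is critical for $\cA=\{1,2\}$, $\cB=\{6,8\}$, and $(6,7)$ is critical for $\cA=\{2,3\}$, $\cB=\{7,8\}$. By Theorem~\ref{thm:graph}, these nine edges form a generically globally identifiable network. Hence $\delta(\cE)=9$, and this subnetwork is a minimal network equivalent to the ladder.
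\end{exam}

Theorem~\ref{thm:graph} yields a counterpart of Theorem~\ref{thm:minimal} that needs no assumption on cycles. It preserves the ranks of all submatrices instead of all dependencies.

\begin{coro}\label{coro:flame}
Let $\cR$ and $\cC$ partition the vertices of an arbitrary network. There is a generically locally identifiable $\cF\subseteq\cE$ such that $b_{\cA\to\cB}(\cF)=b_{\cA\to\cB}(\cE)$ for all $\cA\subseteq\cR$ and $\cB\subseteq\cC$. In particular, $|\cF|$ is at most the number of pairs $(i,j)\in\cR\times\cC$ with a path from $i$ to $j$.
\end{coro}
\begin{proof}
Delete noncritical edges one at a time until none is left, and apply Theorem~\ref{thm:graph}. The number $|\cF|=\delta(\cF)$ cannot exceed the number of nonzero entries of $H_\cF$.
\end{proof}

The graph condition is also necessary whenever minors account for the dependencies. Call $\cF$ \emph{determinantal} if, in the split graph, $\sT(\cF)$ is an irreducible component of the common zero set of the minors that vanish on it.

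\begin{coro}
Let Assumption~\ref{as:cover} hold, and let $\cE-e$ be determinantal for every $e\in\cE$. Then the network is generically locally identifiable if and only if every edge is critical.
\end{coro}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:graph}. If $e$ is not critical, then $\sT(\cE)$ lies in the zero set of the vanishing minors of $\cE-e$. It is irreducible and contains the component $\sT(\cE-e)$, so the two varieties coincide. Hence $\delta(\cE)<|\cE|$.
\end{proof}

In general the graph condition is not necessary for local identifiability. The first network in \cite[Sec.~III]{Hansson2026} has only forward and return edges, so it satisfies Assumption~\ref{as:loop}. It has $\nu(\cE)=2$, and it must therefore violate the condition of Theorem~\ref{thm:graph}.

\subsection{Special Classes of Networks}

The exact conditions for full excitation or measurement \cite{HGB2019}, trees \cite{BGH2019} and circular networks \cite{Cheng2023,MGB2022} were obtained by separate arguments. They are all instances of criticality.

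\begin{pro}
Let Assumption~\ref{as:cover} hold. Suppose that $\cR=\cV$, or $\cC=\cV$, or $\mathcal{G}$ is an oriented tree or a directed cycle. Then generic local identifiability, generic global identifiability, and the criticality of all edges are equivalent.
\end{pro}
\begin{proof}
Assumption~\ref{as:loop} holds in each case. By Theorem~\ref{thm:graph}, it remains to show that local identifiability makes every edge critical. We work in the split graph.

With full excitation, all measured vertices of the split graph are sinks. Let $u_k$ be the $k$-th column of $H_\cE$ for $k\in\cR$, and let $u_k=\mathbf{e}_k$ for $k\in\cC$. The network equations read
\[
u_i=\sum_{k\in\mathcal{N}_i^+}x_{(i,k)}u_k,\qquad i\in\cR.
\]
Local identifiability forces the vectors $u_k$, $k\in\mathcal{N}_i^+$, to be generically independent. For an edge $(i,k)$, put $\cS=\mathcal{N}_i^+-k$, $\cA=(\cS\cap\cR)+i$ and $\cB=\cC\setminus\cS$. The submatrix with rows $\cB$ and columns $\cA$ has generic rank $|\cA|$ with the edge, and smaller rank without it. The edge is thus critical. Full measurement follows by transposition.

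In a tree, an identifiable module lies on a path from $\cR$ to $\cC$. This is the only path between its end vertices, so the edge is critical.

If a cycle has a vertex that is both excited and measured, its split graph consists of disjoint paths from $\cR$ to $\cC$, and all edges are critical. Otherwise, suppose first that there are at least two return edges. Given an edge $e$, choose a return edge $(i,j)\neq e$. The only path from $j$ to $i$ contains $e$, so $e$ is critical. If there is only one return edge, there is only one forward edge. Then $H_\cE$ has rank at most one, and $\delta(\cE)\le K+N-1<|\cE|$.
\end{proof}

Our last example violates Assumption~\ref{as:loop} and has no outer edge. It shows that statement 2) of Theorem~\ref{thm:graph} needs its additional hypothesis.

\begin{exam}
Let $n\ge3$, $\cR=\{1,\dots,n\}$ and $\cC=\{1',\dots,n'\}$, with indices taken modulo $n$. The edges $i\to i+1$, $i\to i'$ and $(i+1)'\to i'$ carry the values $\beta_i$, $g_i$ and $\alpha_i$, respectively. With $s_i=1/g_i$, the formula \eqref{eq:block} gives
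\[
Y:=H_\cE^{-1}=\sum_{i}s_i(\mathbf{e}_i-\beta_i\mathbf{e}_{i+1})(\mathbf{e}_i-\alpha_i\mathbf{e}_{i+1})^\top.
\]
Deleting a forward edge makes $\det H_\cE$ vanish. Since $Y_{i+1,i}=-s_i\beta_i$ and $Y_{i,i+1}=-s_i\alpha_i$, deleting any other edge makes a nonzero cofactor of $H_\cE$ vanish. All $3n$ edges are therefore critical, and the network is generically locally identifiable.

Given $Y$, the values $s_i$ determine all modules, and they are constrained only by
\[
s_{i+1}=Y_{i+1,i+1}-Y_{i+1,i}Y_{i,i+1}/s_i.
\]
Thus $s_1$ is a fixed point of a composition of $n$ fractional linear maps. The choices $(\alpha_i,\beta_i,g_i)=(\tfrac12,\tfrac12,1)$ and $(2,2,4)$ give the same $Y$. The derivatives of the composition at these two fixed points are $4^{-n}$ and $4^{n}$. Both differ from $1$, so both solutions persist under small changes of $Y$. Hence the network is not generically globally identifiable.
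\end{exam}

\section{Conclusion}
\label{sec:conclusion}

We have studied networks in which all modules are unknown and every vertex is excited or measured. If no unmeasured cycle feeds an unexcited cycle, the number of independent transfer functions is the size of a minimal realisation of generic data at one frequency, and such a realisation is obtained by deleting edges. Generic local identifiability, minimality and the detectability of all edges are then the same property. For arbitrary topologies, a network whose edges are all critical for vertex-disjoint paths is generically locally identifiable. It remains open whether Theorem~\ref{thm:minimal} holds without Assumption~\ref{as:loop}. By Theorem~\ref{thm:graph}, an unidentifiable network with only detectable edges would need an edge that no minor detects.

\end{document}
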